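\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Nonparametric identification of individual hazards with a binary instrument and light-tailed frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}
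\maketitle

\begin{abstract}
We study a right censored duration whose hazard is the product of an unrestricted, treatment-specific baseline and an unobserved frailty. Selection into treatment may depend on the frailty. We prove that two groups with a common baseline identify it up to scale from single spells, although their frailty distributions are unknown and unrelated. The result requires frailty tails lighter than Poisson tails and a nondegeneracy condition, for which we give primitive criteria. It dispenses with the independence between regressors and frailty on which the classical theory rests. As a consequence, under an additional relevance condition, one binary instrument identifies the time-varying individual hazard ratios and the population survival curves of any finite number of treatments over the whole follow-up period. The tail condition is sharp for individual hazards. A minimum distance estimator is consistent when the frailty has known bounds, and it is $\sqrt n$-asymptotically normal for a generic discrete frailty with a known number of support points. Under the bounds alone, the baseline cannot be estimated uniformly faster than $1/\log n$.
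\end{abstract}

\section{Introduction}

This paper asks what an instrument $W$ reveals about the effect of a treatment $Z$ on a right censored duration $T$, and in particular on the hazard of a given individual. Two kinds of selection stand in the way. People choose their treatment, so the treatment groups differ at the start of the spell. Then those with the highest hazards leave first, so the groups drift apart even if they were initially identical. Randomization removes the first problem but leaves the second \citep{HL,Hernan}.

Our starting point is the work of \citet{BFV}, hereafter BFV. They adapt the instrumental quantile model of \citet{CH} to censored data, writing $T=\varphi(Z,U)$ with $U$ independent of $W$. Their analysis has three limits. The instrument must take at least as many values as the treatment. Their general point identification result stops at the first quantile at which some potential duration reaches the end of follow-up. Finally, the hazards obtained from $\varphi$ are population hazards, in which the treatment effect is mixed with the changing composition of the survivors.

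BFV observe that $U$ combines differences that exist before the spell with shocks that occur during it. We separate these two components in the way that is customary in duration analysis. The hazard under treatment $z$ is $\lambda_z(t)V$, where the frailty $V$ is unobserved and may drive the choice of treatment. No relation between the functions $\lambda_z$ is assumed, and no first stage is specified. We show that all three limits can be overcome in this model.

The central result, Theorem~\ref{th.core}, does not involve an instrument. Take two groups with the same unknown baseline hazard and two unknown frailty distributions. Suppose that $-\log\PP(V>v)/(v\log v)\to\infty$ in both groups, as happens when $V$ is bounded or sub-Gaussian. Then, outside a degenerate case, the two survival curves on any interval $[0,c_0)$ determine the baseline on that interval and both frailty distributions, up to scale. For bounded frailty, the degenerate case can only occur if the plot of one survival curve against the other lies on an algebraic curve.

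An instrument supplies such pairs of groups. Although $V$ and $W$ are independent in the population, they are typically dependent among those who choose a given treatment. Each $\lambda_z$ is therefore identified up to a constant, and under a relevance condition the independence of $V$ and $W$ determines the ratios of these constants (Theorem~\ref{th.iv}). Two instrument values are enough for any finite number of treatments. Noncompliance is essential here, since an experiment with full compliance says nothing about the distribution of $V$.

The tail condition has a price. It excludes gamma and lognormal frailty, and it cannot be weakened: once tails of order $\exp(-Av\log v)$ are admitted, for any fixed $A$, no model with bounded frailty has identified baselines (Theorem~\ref{th.sharp}). For a related reason, honest confidence intervals for the baseline shrink at best logarithmically when only bounds on $V$ are known (Theorem~\ref{th.lower}). The parametric rate returns for generic discrete frailty with a known number of support points, a specification that is common in applications (Theorem~\ref{th.an}). If only population survival curves are wanted, a finite mean and the rank condition of BFV suffice to identify them over the whole follow-up (Theorem~\ref{th.pop}).

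The closest earlier result is the theorem of \citet{ER}. It identifies the mixed proportional hazard model when the frailty has a finite mean and is independent of a regressor that multiplies the hazard; see also \citet{HSa}, \citet{Ridder} and \citet{Kortram}. In our terms, the two frailty distributions are then assumed to be rescalings of each other. We assume no relation between them, at the cost of a stronger tail condition. \citet{Honore} dispenses with independence by using several spells per individual. In discrete time, \citet{Bhagia} lets the frailty moments differ across groups by known amounts. \citet{Liu} describes what remains unidentified from a single group. We are not aware of an earlier single-spell result with time-constant regressors in which the baseline and the dependence between frailty and regressors are both nonparametric.

The paper also belongs to the literature on endogenous treatments in duration models. \citet{AB03} model the timing of treatment jointly with the outcome, and rely on exogenous regressors when spells are single. \citet{AB05} examine social experiments with imperfect compliance and find that randomization often has to be supplemented by semiparametric restrictions. \citet{BR} and \citet{TBV} develop instrumental estimators under such restrictions. Outside duration analysis, instruments with few values have been shown to identify richer treatments by means of a monotone first stage \citep{Torg,DF}, covariates \citep{Feng} or additive errors \citep{Loh}.

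Our proof uses the uniformization theorem and an inequality of \citet{Polya} on compositions of entire functions. The idea of obtaining a common factor of entire functions from a Riemann surface is in the spirit of \citet{ErRu}. Tail conditions and entire functions were combined to a different end by \citet{GLL}, who study deconvolution with unknown noise.

Section~\ref{sec.model} sets up the model. Section~\ref{sec.id} treats identification and Section~\ref{sec.est} estimation. Section~\ref{sec.ill} works out two examples, and Section~\ref{sec.conc} lists open questions. The longer proofs are in Appendices A and B.

\section{The model}\label{sec.model}

The treatment $Z$ takes values in a set $\Zs$ with $L$ elements and the instrument $W$ in a set $\Ws$ with $K\ge2$ elements. Every value has positive probability. A \emph{baseline} is a continuous increasing bijection of $\R_+$. The potential durations and the realized duration are
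\begin{equation}\label{model}
T(z)=\Lambda_z^{-1}(E/V),\qquad T=T(Z),
\end{equation}
where each $\Lambda_z$ is a baseline, $V>0$, and $E$ is unit exponential and independent of $(V,Z,W)$. If $\Lambda_z$ has a derivative $\lambda_z$, the hazard of $T(z)$ given $(V,Z,W)$ is $\lambda_z(t)V$, and $\lambda_{z'}(t)/\lambda_z(t)$ is the individual hazard ratio. We assume that $V$ is independent of $W$. The probabilities $g(z|v,w)=\PP(Z=z|V=v,W=w)$ are unrestricted.

For a finite measure $\nu$ on $(0,\infty)$, let $\Ls\nu(s)=\int e^{-sv}\nu(dv)$, and let $\nu^{[\kappa]}$ be the image of $\nu$ under $v\mapsto\kappa v$. Denote by $\mu$ the distribution of $V$, and set $\mu_{z,w}=\PP(V\in\cdot\,,Z=z|W=w)$. We abbreviate $\Ls\mu$ to $\Ls$ and $\Ls\mu_{z,w}$ to $\Ls_{z,w}$. With $S(t,z|w)=\PP(T>t,Z=z|W=w)$, the model states that
\begin{align}
S(t,z|w)&=\Ls_{z,w}(\Lambda_z(t)),\label{obs}\\
\sum_{z\in\Zs}\mu_{z,w}&=\mu\qquad\text{for all }w\in\Ws.\label{indep}
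\end{align}
The population survival curve under treatment $z$ is $S^*_z(t)=\PP(T(z)>t)=\Ls(\Lambda_z(t))$.

This is a submodel of that of BFV, apart from their smoothness requirements. Indeed, $E/V$ has survival function $\Ls$. Hence $U=-\log\Ls(E/V)$ is unit exponential and independent of $W$, and $T(z)=\varphi(z,U)$ with $\varphi(z,u)=(S_z^*)^{-1}(e^{-u})$.

The data are $Z$, $W$, $\min(T,C)$ and $I(T\le C)$. The censoring time $C$ is independent of $T$ given $(Z,W)$, and there is $c_0\in(0,\infty]$ such that $\PP(C>t|Z,W)>0$ for all $t<c_0$. The distribution of the data then determines $S(t,z|w)$ for $t<c_0$.

A \emph{structure} is a family of baselines $\Lambda_z$ and of measures $\mu_{z,w}$ on $(0,\infty)$ that satisfy \eqref{indep} for some probability $\mu$. Two structures are \emph{equivalent} if \eqref{obs} gives the same $S$ on $[0,c_0)$. Tildes mark the elements of a competing structure. Replacing $(\Lambda_z,\mu_{z,w})$ by $(\Lambda_z/\kappa,\mu_{z,w}^{[\kappa]})$ only changes the unit in which $V$ is measured. We say that the true structure is \emph{identified} in a class if, for every equivalent structure in that class, there is $\kappa>0$ such that
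\begin{equation}\label{ident}
\wt\Lambda_z=\Lambda_z/\kappa\ \text{ on }[0,c_0)\qquad\text{and}\qquad\wt\mu_{z,w}=\mu_{z,w}^{[\kappa]}\qquad\text{for all }z,w.
\end{equation}
The data then determine the individual hazard ratios and the curves $S_z^*$ on $[0,c_0)$. They also determine $\varphi(z,u)$ whenever it is below $c_0$.

\section{Identification}\label{sec.id}

\subsection{Population versus individual effects}

BFV identify $\varphi(\cdot,u)$ for $u<u_0=\min_z\varphi(z,\cdot)^{-1}(c_0)$, and give bounds for larger $u$. In model \eqref{model}, the threshold $u_0$ plays no role.

\begin{Theorem}\label{th.pop}
Suppose that $\EE V<\infty$ and that the $K\times L$ matrix $H$ with entries $H_{wz}=\int v\,\mu_{z,w}(dv)$ has rank $L$. Then every equivalent structure has $\wt S_z^*=S_z^*$ on $[0,c_0)$ for all $z$.
\end{Theorem}

\begin{pf}
Put $\ell_z=\sum_w\Ls_{z,w}$. Since $\wt\ell_z(0)=\ell_z(0)>0$, the functions $B_z=\ell_z^{-1}\circ\wt\ell_z$ and $B=\Ls^{-1}\circ\wt\Ls$ are defined and continuous on $\R_+$. They vanish at zero and are real analytic on $(0,\infty)$. Summing \eqref{obs} over $w$ gives $B_z\circ\wt\Lambda_z=\Lambda_z$ on $[0,c_0)$. Hence $\wt\Ls_{z,w}=\Ls_{z,w}\circ B_z$ near zero. By \eqref{indep}, for small $s$ and all $w$,
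\[
\sum_z\Ls_{z,w}(B_z(s))=\wt\Ls(s)=\Ls(B(s))=\sum_z\Ls_{z,w}(B(s)).
\]
The mean value theorem gives $(H+o(1))\,(B_z(s)-B(s))_{z\in\Zs}=0$ as $s\to0$. Thus $B_z=B$ near zero, and on $\R_+$ by analyticity. Therefore $\wt S_z^*=\Ls\circ B_z\circ\wt\Lambda_z=S_z^*$ on $[0,c_0)$.
\end{pf}

The entries of $H/\EE V$ are the probabilities $\PP(Z=z|U=0,W=w)$, so the rank condition is Assumption (L) of BFV at the single point $u=0$. It still requires $K\ge L$, and it does not deliver individual hazards. To see this, suppose that $Z=W$. Then \emph{every} probability $\wt\mu$ on $(0,\infty)$ fits the data, with $\wt\Lambda_z=\wt\Ls^{-1}\circ S_z^*$. Information on individual hazards must therefore come from self-selection.

\subsection{Exact identification}

\subsubsection{Two groups with a common baseline}

A finite measure $\nu$ on $(0,\infty)$ is \emph{light-tailed} if
\begin{equation}\label{tail}
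\lim_{v\to\infty}\frac{-\log\nu((v,\infty))}{v\log v}=\infty,
\end{equation}
with the convention $-\log0=\infty$. Examples are measures with bounded support, the half-normal distribution, and Weibull distributions with shape parameter above one. For multiples of a Poisson variable the limit is finite. If $\nu$ is light-tailed, $\Ls\nu$ is an entire function.

For an entire function $f$, write $M(r,f)=\max_{|s|\le r}|f(s)|$. Recall that $f$ has \emph{order zero} if, for every $\epsilon>0$, $\log M(r,f)\le r^\epsilon$ for all large $r$. Polynomials have order zero. A pair $(\nu_0,\nu_1)$ of nonzero light-tailed measures is \emph{degenerate} if
\begin{equation}\label{degen}
\Ls\nu_0=f_0\circ h\qquad\text{and}\qquad\Ls\nu_1=f_1\circ h
\end{equation}
for an entire function $h$ and entire functions $f_0,f_1$ of order zero. Otherwise it is \emph{nondegenerate}. Proportional measures form a degenerate pair. So do two measures on $\{1,\dots,m\}$, with $h(s)=e^{-s}$.

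\begin{Theorem}\label{th.core}
Let $\nu_0,\nu_1,\wt\nu_0,\wt\nu_1$ be nonzero light-tailed measures, and let $\Lambda,\wt\Lambda$ be baselines such that
\[
\Ls\nu_i(\Lambda(t))=\Ls\wt\nu_i(\wt\Lambda(t))\qquad\text{for }i=0,1\text{ and }t\in[0,c_0).
\]
If $(\nu_0,\nu_1)$ is nondegenerate, there is $\kappa>0$ such that $\wt\Lambda=\Lambda/\kappa$ on $[0,c_0)$ and $\wt\nu_i=\nu_i^{[\kappa]}$ for $i=0,1$.
\end{Theorem}

The proof, given in Appendix A, runs as follows. Plotting one survival curve against the other eliminates $\Lambda$ and reveals an arc of the curve $s\mapsto(\Ls\nu_0(s),\Ls\nu_1(s))$, without its parametrization. The arc extends to a Riemann surface whose universal cover is the complex plane, and the plane has a unique global coordinate up to affine maps. This coordinate is an entire function of $s$. Because Laplace transforms are bounded on a half-plane, that function is either affine or of at least exponential growth. In the second case, the pair is degenerate or the tail condition fails. So $s$ is itself the global coordinate, and it can be recovered from the plot.

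The next lemma, also proved in Appendix A, gives primitive conditions.

\begin{Lemma}\label{lem.suff}
A pair $(\nu_0,\nu_1)$ of nonzero light-tailed measures is nondegenerate in each of the following cases:
\begin{itemize}
\item[(a)] The support of $\nu_0+\nu_1$ has a finite upper endpoint $v_*$ or a positive lower endpoint $v_*$, and the restrictions of $\nu_0$ and $\nu_1$ to every neighborhood of $v_*$ are linearly independent;
\item[(b)] The two measures are linearly independent and are carried by finitely many points whose pairwise ratios are irrational;
\item[(c)] Near zero, $\nu_0$ has a density $(c+o(1))v^{\alpha-1}$ and, for some $\rho\in\R$, $\nu_1-\rho\nu_0$ has a density $(c'+o(1))v^{\beta-1}$, where $cc'\ne0$, $\alpha,\beta>0$ and $\beta/\alpha$ is irrational;
\item[(d)] The supports are bounded, and there is no nonzero polynomial $P$ with $P(\Ls\nu_0,\Ls\nu_1)\equiv0$.
\end{itemize}
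\end{Lemma}

Condition (a) holds, for instance, if the frailty is bounded and continuously distributed and the likelihood ratio $d\nu_1/d\nu_0$ is strictly monotone. The second part of (d) is a property of the observed plot.

Theorem~\ref{th.core} applies directly to the mixed proportional hazard model $\lambda(t)e^{X^\top\beta}V$, with $\nu_i$ the distribution of $e^{X^\top\beta}V$ given $X=x_i$. Under the tail and nondegeneracy conditions, duration dependence is identified whether or not $X$ is independent of $V$.

\subsubsection{Treatment effects}

We introduce the following assumptions:
\begin{itemize}
\item[\textbf{(T)}] The distribution $\mu$ is light-tailed.
\item[\textbf{(R)}] For every $z\in\Zs$, there are $w,w'\in\Ws$ such that $(\mu_{z,w},\mu_{z,w'})$ is nondegenerate.
\item[\textbf{(I)}] For every nonempty proper subset $J$ of $\Zs$, there are $w,w'\in\Ws$ such that $\Delta=\sum_{z\in J}(\mu_{z,w}-\mu_{z,w'})$ satisfies
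\[
\limsup_{j\to\infty}\left|\frac{\int v^j\,\Delta(dv)}{\int v^j\,\mu(dv)}\right|^{1/j}=1 .
\]
\end{itemize}
Assumption (I) asks that the instrument move people of high frailty into or out of $J$. If $V$ is bounded with upper endpoint $v_*$, it says exactly that $v_*\in\supp\Delta$; see \eqref{top} below. Neither (R) nor (I) requires $K\ge L$, and neither is imposed on competing structures.

\begin{Theorem}\label{th.iv}
Suppose that the true structure satisfies (T) and (R).
\begin{itemize}
\item[(i)] For every equivalent structure satisfying (T), there are constants $\kappa_z>0$ such that $\wt\Lambda_z=\Lambda_z/\kappa_z$ on $[0,c_0)$ and $\wt\mu_{z,w}=\mu_{z,w}^{[\kappa_z]}$ for all $z,w$.
\item[(ii)] If (I) also holds, the true structure is identified among those satisfying (T).
\end{itemize}
\end{Theorem}

\begin{pf}
Theorem~\ref{th.core}, applied to the pair given by (R), yields $\wt\Lambda_z=\Lambda_z/\kappa_z$. For every $w$, \eqref{obs} then shows that $\wt\Ls_{z,w}(s)=\Ls_{z,w}(\kappa_zs)$ on an interval. This proves (i).

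For (ii), let $\kappa=\max_z\kappa_z$ and $J=\{z:\kappa_z=\kappa\}$. Suppose that $J\neq\Zs$, let $\kappa'=\max_{z\notin J}\kappa_z$, and take $w,w',\Delta$ as in (I). Equation \eqref{indep} for the competing structure gives
\[
\sum_{z\in\Zs}\kappa_z^j\int v^j\,(\mu_{z,w}-\mu_{z,w'})(dv)=0,\qquad j\ge1 .
\]
Hence $|\int v^j\Delta(dv)|\le2(\kappa'/\kappa)^j\int v^j\mu(dv)$. As $\kappa'<\kappa$, this contradicts (I).
\end{pf}

Part (i) does not use \eqref{indep}. It identifies the time profile of each individual hazard ratio up to a constant, and so tells whether an effect wanes, even if $W$ is correlated with $V$.

When selection is smooth in the frailty, (R) and (I) follow from inequalities between observable quantities.

\begin{Corollary}\label{cor}
Let $\Ws=\{0,1\}$. Suppose that $V$ is bounded and has no atoms, and that each $g(z|\cdot,w)$ is positive and real analytic on $(0,\infty)$. Suppose also that
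\begin{itemize}
\item[(1)] for every $z$, the survival functions of $T$ given $(Z,W)=(z,0)$ and given $(Z,W)=(z,1)$ differ somewhere on $[0,c_0)$;
\item[(2)] $\PP(Z\in J|W=0)\ne\PP(Z\in J|W=1)$ for every nonempty proper subset $J$ of $\Zs$.
\end{itemize}
Then the true structure is identified among those satisfying (T).
\end{Corollary}

\begin{pf}
The upper endpoint $v_*$ is an accumulation point of $\supp\mu$. Hence, if $\psi$ is real analytic on $(0,\infty)$ and $\psi\,d\mu$ vanishes near $v_*$, then $\psi\equiv0$. Applied to linear combinations of $g(z|\cdot,0)$ and $g(z|\cdot,1)$, this shows that either Lemma~\ref{lem.suff}(a) applies to $(\mu_{z,0},\mu_{z,1})$ or these measures are proportional. Condition (1) excludes proportionality, so (R) holds. Applied to $\psi=\sum_{z\in J}\{g(z|\cdot,1)-g(z|\cdot,0)\}$, which is nonzero by (2), it gives (I).
\end{pf}

The constants $\kappa_z$ can also be tied together by an overlap condition, in the manner of identification at infinity \citep{Cham}. The treatment may then be continuous, and $W$ may be any discrete covariate that affects the hazard only through $V$.

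\begin{Theorem}\label{th.overlap}
Consider model \eqref{model} with $Z$ a random vector, and do not assume that $V$ and $W$ are independent. Let $\nu_{z,w}$ be the distribution of $V$ given $(Z,W)=(z,w)$. Consider the class of models in which the support of $V$ given $Z=z$ has the same finite, unknown upper endpoint for almost every $z$. Suppose that the true model is in this class and that, for almost every $z$, $(\nu_{z,w},\nu_{z,w'})$ is nondegenerate for two values $w,w'$ that have positive probability given $Z=z$. Then, for any model in the class with the same distribution of the data, there is $\kappa>0$ such that $\wt\Lambda_z=\Lambda_z/\kappa$ on $[0,c_0)$ and $\wt\nu_{z,w}=\nu_{z,w}^{[\kappa]}$ for almost every $(z,w)$.
\end{Theorem}

\begin{pf}
The data determine $\Ls\nu_{z,w}\circ\Lambda_z$ on $[0,c_0)$ for almost every $(z,w)$. The proof of Theorem~\ref{th.iv}(i) gives the conclusion with a constant $\kappa_z$ for almost every $z$. This constant is the ratio of the upper endpoints in the two models, which does not depend on $z$.
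\end{pf}

\subsection{Failure of identification}

Neither the tail condition nor nondegeneracy can be dropped. The construction below composes the Laplace transforms with a Laplace exponent. \citet{Ridder} used power functions in this way to explain the finite mean condition of \citet{ER}.

\begin{Theorem}\label{th.sharp}
Consider any structure in which $V$ is bounded.
\begin{itemize}
\item[(i)] For every $A>0$, there is a structure with the same $S$ on $\R_+$ such that $\wt\mu((v,\infty))\le\exp(-Av\log v)$ for all large $v$, and every $\wt\Lambda_z/\Lambda_z$ is strictly increasing on $(0,\infty)$.
\item[(ii)] If $V$ is integer valued, there is such a structure with bounded frailty.
\end{itemize}
\end{Theorem}

\begin{pf}
Suppose that $\wt V>0$ satisfies $\EE[e^{-s\wt V}|V,Z,W]=e^{-VB(s)}$ for a strictly concave baseline $B$. Then $\wt V$ is independent of $W$ and $\wt\Ls_{z,w}=\Ls_{z,w}\circ B$. The baselines $\wt\Lambda_z=B^{-1}\circ\Lambda_z$ reproduce $S$, and $\wt\Lambda_z/\Lambda_z$ is strictly increasing.

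For (i), take $\wt V=V+\eta N$, where $0<\eta<1/A$ and $N$ is Poisson with mean $V$ given $(V,Z,W)$. Here $B(s)=s+1-e^{-\eta s}$. If $V\le v_*$, then $\PP(N\ge j)\le v_*^j/j!$, so that $-\log\PP(\wt V>v)\ge(\eta^{-1}+o(1))\,v\log v$.

For (ii), let $\wt V$ be the sum of $V$ independent copies of a variable $\xi$ that is uniform on $[1,2]$. Here $B(s)=-\log\EE e^{-s\xi}$.
\end{pf}

In both cases the hazard ratio $\lambda_{z'}/\lambda_z$ is multiplied by $B'(\wt\Lambda_z)/B'(\wt\Lambda_{z'})$. This factor differs from one at every $t$ with $\Lambda_z(t)\ne\Lambda_{z'}(t)$. Thus \eqref{tail} is a sharp requirement for individual effects, and the data cannot confirm that it holds. The construction leaves the population curves $S_z^*$ unchanged.

\subsection{A special case}\label{sec.special}

Many experiments offer each treatment to one group only. Assumption (R) then fails, because an active treatment is observed under a single value of the instrument. The untreated make up for this.
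\begin{itemize}
\item[\textbf{(S)}] $\Zs=\Ws=\{0,\dots,L-1\}$ and $Z\in\{0,W\}$ almost surely. For at least one $k\ge1$, the pair $(\mu,\mu_{0,k})$ is nondegenerate.
\end{itemize}
The pair in (S) compares the control group with those who refuse treatment $k$.

\begin{Theorem}\label{th.special}
Under (T) and (S), the true structure is identified among those satisfying (T).
\end{Theorem}

\begin{pf}
Equation \eqref{obs} at $t=0$ shows that an equivalent structure also has $\wt\mu_{z,w}=0$ for $z\notin\{0,w\}$. In particular $\mu_{0,0}=\mu$ and $\wt\mu_{0,0}=\wt\mu$. As in Theorem~\ref{th.iv}(i), $\wt\Lambda_0=\Lambda_0/\kappa$ and $\wt\mu_{0,w}=\mu_{0,w}^{[\kappa]}$ for all $w$. For every $w\ge1$, \eqref{indep} gives $\wt\mu_{w,w}=\wt\mu-\wt\mu_{0,w}=\mu_{w,w}^{[\kappa]}$. Since $\Ls_{w,w}$ is strictly decreasing, \eqref{obs} yields $\wt\Lambda_w=\Lambda_w/\kappa$ on $[0,c_0)$.
\end{pf}

\section{Estimation}\label{sec.est}

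\subsection{Estimation procedure}

We observe $n$ independent copies of the data and fix $\bar T\in(0,c_0)$. Let $\wh S(t,z|w)$ be the Kaplan--Meier estimator in the cell $\{Z=z,W=w\}$, multiplied by the sample frequency of $Z=z$ given $W=w$. It is zero for empty cells, and it is not smoothed. The process $\sqrt n(\wh S-S)$ converges weakly to a mean zero Gaussian process in the uniform norm on $[0,\bar T]$ \citep[Chapter 20]{VdV}.

Fix a constant $b>1$. Let $\Theta$ be the set of arrays $\theta=(\mu_{z,w})$ of measures on $[1/b,b]$ that satisfy \eqref{indep} for a probability $\mu$ with mean one, and for which each $\sum_w\mu_{z,w}$ has mass at least $1/b$. This set is compact for weak convergence. For $\theta\in\Theta$, the function $\ell_z^\theta=\sum_w\Ls^\theta_{z,w}$ is a decreasing analytic bijection from $\R$ to $(0,\infty)$. We can therefore profile out the baselines. For an array of functions $Q(t,z|w)$ with positive sums over $w$, define
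\begin{align*}
\Lambda_z(t;\theta,Q)&=(\ell_z^\theta)^{-1}\Big(\ell_z^\theta(0)\,\frac{\sum_wQ(t,z|w)}{\sum_wQ(0,z|w)}\Big),\\
D(\theta,Q)(t,z,w)&=\Ls^\theta_{z,w}\big(\Lambda_z(t;\theta,Q)\big)-Q(t,z|w).
\end{align*}
With $\|D\|^2=\sum_{z,w}\int_0^{\bar T}D(t,z,w)^2dt$, the estimators are
\begin{equation}\label{est}
\wh\theta\in\argmin_{\theta\in\Theta}\|D(\theta,\wh S)\|^2,\qquad
\wh\Lambda_z=\Lambda_z(\cdot\,;\wh\theta,\wh S),\qquad
\wh S_z^*=\Ls^{\wh\theta}\circ\wh\Lambda_z .
\end{equation}
They are well defined with probability tending to one. By construction, $\wh\Lambda_z$ and $\wh S_z^*$ are monotone.

\subsection{Consistency}

We normalize $\EE V=1$, write $\theta_0$ for the true array, and make the following assumption:
\begin{itemize}
\item[\textbf{(C)}] The support of $\mu$ lies in $(1/b,b)$, and each $\sum_w\mu_{z,w}$ has mass greater than $1/b$. Either (R) and (I) hold, or (S) holds.
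\end{itemize}

\begin{Theorem}\label{th.cons}
Under (C), $\wh\theta\to\theta_0$ weakly, $\sup_{[0,\bar T]}|\wh\Lambda_z-\Lambda_z|\to0$ and $\sup_{[0,\bar T]}|\wh S^*_z-S^*_z|\to0$, all in probability.
\end{Theorem}
The results of this section are proved in Appendix B.

\subsection{Asymptotic normality}

Following \citet{HSb}, empirical studies often take the frailty to be discrete. We cover this case by the next assumption:
\begin{itemize}
\item[\textbf{(N)}] The support of $\mu$ consists of a known number $m\ge2$ of unknown points $v_1,\dots,v_m$, which are linearly independent over the rationals. All weights $p_{zwj}=\mu_{z,w}(\{v_j\})$ are positive except, under (S), those with $z\notin\{0,w\}$.
\end{itemize}
The condition on the support points excludes a Lebesgue null set. We now restrict the minimization in \eqref{est} to arrays for which $\mu$ has at most $m$ support points and, under (S), $\mu_{z,w}=0$ for $z\notin\{0,w\}$.

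\begin{Theorem}\label{th.an}
Under (C) and (N), the restricted estimator has the following property. The estimation errors of the $v_j$, the $p_{zwj}$, the $\Lambda_z$ and the $S_z^*$, multiplied by $\sqrt n$, converge jointly in distribution to a mean zero Gaussian limit. For the functions, convergence is in the uniform norm on $[0,\bar T]$.
\end{Theorem}
No smoothness of the baselines is needed, and $K=2$ is allowed for every $L$.

\subsection{A lower bound}

Without a restriction such as (N), the problem is severely ill-posed. Fix $z$ and $0<t_1<t_2\le\bar T$, and consider the scale-free parameter $\chi=\Lambda_z(t_2)/\Lambda_z(t_1)$. The distributions of $W$ and of $C$ given $(Z,W)$ are held fixed.

\begin{Theorem}\label{th.lower}
Under (C), there are $c>0$ and structures with arrays $\theta_n\in\Theta$ and parameters $\chi_n$ such that, for all large $n$, $\chi_n-\chi\ge c/\log n$ and the distributions of the sample under the two structures are within $3/n$ in total variation. If the true structure satisfies (I), and satisfies (R) through Lemma~\ref{lem.suff}(a) at the upper endpoint of $\supp\mu$, then the alternatives can be chosen to satisfy (R) and (I).
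\end{Theorem}
In particular, a confidence interval for $\chi$ with coverage at least $1-\alpha$ over all structures with array in $\Theta$ has length at least $c/\log n$, with probability at least $1-2\alpha-3/n$ under the true structure.

\section{Illustrations}\label{sec.ill}

\subsection{Logit selection with a binary instrument}

Let $\Zs=\{1,\dots,L\}$ with $L\ge2$, let $\Ws=\{0,1\}$, and suppose that
\[
g(z|v,w)=\frac{e^{a_z+b_zw}v^{d_z}}{N_w(v)},\qquad N_w(v)=\sum_{y\in\Zs}e^{a_y+b_yw}v^{d_y},
\]
where the $b_z$ are distinct and $d_1<\dots<d_L$. For $L\ge3$, the rank condition of BFV cannot hold. We use two expansions. First, as $v\to0$,
\begin{equation}\label{ex0}
\frac{g(z|v,1)}{g(z|v,0)}=e^{b_z-b_1}\Big\{1+\big(e^{a_2-a_1}(1-e^{b_2-b_1})+o(1)\big)v^{d_2-d_1}\Big\}.
\end{equation}
Second, let $J$ be a nonempty proper subset of $\Zs$, and let $y$ and $y'$ be the largest elements of $J$ and of its complement. As $v\to\infty$,
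\begin{equation}\label{exinf}
\sum_{z\in J}\{g(z|v,1)-g(z|v,0)\}=(c_J+o(1))\,v^{-|d_y-d_{y'}|},
\end{equation}
where $c_J\ne0$ because $b_y\ne b_{y'}$.

Suppose first that $V$ is bounded and has no atoms. The ratio in \eqref{ex0} is not constant and the function in \eqref{exinf} is not zero. The argument of Corollary~\ref{cor} then gives (R) and (I).

Suppose next that $V$ is half-normal. The density of $\mu_{z,0}$ behaves like a multiple of $v^{d_z-d_1}$ near zero. By \eqref{ex0} and Lemma~\ref{lem.suff}(c), (R) holds if $(d_2-d_1)/(1+d_z-d_1)$ is irrational for every $z$. By \eqref{exinf}, the ratio of moments in (I) behaves like a power of $j$, so (I) holds too.

In both cases one binary instrument identifies the individual hazard ratios and the population survival curves of all $L$ treatments on $[0,c_0)$, among structures satisfying (T). The analyst does not need to know that selection follows a logit model.

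\subsection{The design of the Illinois experiment}

The Illinois Reemployment Bonus Experiment, analyzed by \citet{BR} and by BFV, had a control group and two groups that were each offered a bonus scheme. Claimants could decline to take part, and spells were followed for 26 weeks. This is the design of Section~\ref{sec.special} with $L=3$ and $c_0=26$. The bonus was available only for jobs found within 11 weeks, so a constant hazard ratio is not a natural assumption.

Suppose that \eqref{model} holds with a bounded, continuously distributed frailty, and that for one of the schemes the probability of refusal is strictly monotone in the frailty. Then Lemma~\ref{lem.suff}(a) gives (S). By Theorem~\ref{th.special}, among light-tailed structures, the effect of each scheme on the individual hazard is identified over all 26 weeks, without covariates. This statement concerns the design with durations measured in continuous time. The actual records are weekly, and grouped data are not covered by our results.

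\section{Conclusion and future research}\label{sec.conc}

In a proportional frailty model with tails lighter than Poisson tails, dependence between the frailty and an observed variable separates duration dependence from heterogeneity, unless the resulting pair of frailty distributions is degenerate. An instrument creates such dependence within treatment groups. Under a relevance condition, it then identifies individual and population effects over the whole follow-up with no order condition.

Several questions are left open. We have a logarithmic lower bound and a consistent estimator in the nonparametric case, but no matching upper bound. A quantitative version of the uniformization argument seems to be needed. Our sharpness result concerns individual hazards, and we do not know the weakest tail condition under which a binary instrument identifies the population curves when $L\ge3$. The finite sample behavior of the estimator remains to be studied. Grouped durations and frailties that change during the spell would require other methods.

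\begin{thebibliography}{99}\small
\bibitem[Abbring and van den Berg(2003)]{AB03} Abbring, J.H. and van den Berg, G.J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 1491--1517.
\bibitem[Abbring and van den Berg(2005)]{AB05} Abbring, J.H. and van den Berg, G.J. (2005). Social experiments and instrumental variables with duration outcomes. IFAU Working Paper 2005:11.
\bibitem[Beyhum et al.(2022)]{BFV} Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2022). Nonparametric instrumental regression with right censored duration outcomes. \emph{Journal of Business and Economic Statistics} 40, 1034--1045. arXiv:2011.10423.
\bibitem[Bhagia(2023)]{Bhagia} Bhagia, D. (2023). Duration dependence and heterogeneity: learning from early notice of layoff. arXiv:2305.17344.
\bibitem[Bijwaard and Ridder(2005)]{BR} Bijwaard, G.E. and Ridder, G. (2005). Correcting for selective compliance in a re-employment bonus experiment. \emph{Journal of Econometrics} 125, 77--111.
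\bibitem[Boas(1954)]{Boas} Boas, R.P. (1954). \emph{Entire Functions}. Academic Press.
\bibitem[Chamberlain(1986)]{Cham} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.
\bibitem[Chernozhukov and Hansen(2005)]{CH} Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.
\bibitem[Chirka(1989)]{Chirka} Chirka, E.M. (1989). \emph{Complex Analytic Sets}. Kluwer.
\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF} D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
\bibitem[Elbers and Ridder(1982)]{ER} Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49, 403--409.
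\bibitem[Eremenko and Rubel(1996)]{ErRu} Eremenko, A. and Rubel, L.A. (1996). The arithmetic of entire functions under composition. \emph{Advances in Mathematics} 124, 334--354.
\bibitem[Feng(2024)]{Feng} Feng, J. (2024). Matching points: supplementing instruments with covariates in triangular models. \emph{Journal of Econometrics} 238. arXiv:1904.01159.
\bibitem[Gassiat et al.(2022)]{GLL} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.
\bibitem[Ham and LaLonde(1996)]{HL} Ham, J.C. and LaLonde, R.J. (1996). The effect of sample selection and initial conditions in duration models: evidence from experimental data on training. \emph{Econometrica} 64, 175--205.
\bibitem[Heckman and Singer(1984a)]{HSa} Heckman, J. and Singer, B. (1984a). The identifiability of the proportional hazard model. \emph{Review of Economic Studies} 51, 231--241.
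\bibitem[Heckman and Singer(1984b)]{HSb} Heckman, J. and Singer, B. (1984b). A method for minimizing the impact of distributional assumptions in econometric models for duration data. \emph{Econometrica} 52, 271--320.
\bibitem[Hern\'an(2010)]{Hernan} Hern\'an, M.A. (2010). The hazards of hazard ratios. \emph{Epidemiology} 21, 13--15.
\bibitem[Honor\'e(1993)]{Honore} Honor\'e, B.E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60, 241--246.
\bibitem[Kortram et al.(1995)]{Kortram} Kortram, R.A., van Rooij, A.C.M., Lenstra, A.J. and Ridder, G. (1995). Constructive identification of the mixed proportional hazards model. \emph{Statistica Neerlandica} 49, 269--281.
\bibitem[Liu(2026)]{Liu} Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.
\bibitem[Loh(2019)]{Loh} Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.
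\bibitem[P\'olya(1926)]{Polya} P\'olya, G. (1926). On an integral function of an integral function. \emph{Journal of the London Mathematical Society} 1, 12--15.
\bibitem[Ridder(1990)]{Ridder} Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \emph{Review of Economic Studies} 57, 167--181.
\bibitem[Tedesco et al.(2023)]{TBV} Tedesco, L., Beyhum, J. and Van Keilegom, I. (2023). Instrumental variable estimation of the proportional hazards model by presmoothing. arXiv:2309.02183.
\bibitem[Torgovitsky(2015)]{Torg} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\bibitem[van der Vaart(1998)]{VdV} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Weyl(1964)]{Weyl} Weyl, H. (1964). \emph{The Concept of a Riemann Surface}, third edition. Addison-Wesley.
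\end{thebibliography}

\appendix

\section{Appendix A: Proofs of the results of Section 3}

Besides the Riemann mapping theorem, Koebe's growth theorem and the uniformization theorem, we use five classical facts. For (F1), (F3) and (F4) see \citet{Boas}, for (F2) see \citet{Polya}, and for (F5) see \citet{Chirka}.
\begin{itemize}
\item[(F1)] \emph{Phragm\'en--Lindel\"of.} Let $f$ be holomorphic on a closed half-plane and bounded on its boundary. If $\log^+|f|=o(r_j)$ uniformly on concentric semicircles of radii $r_j\to\infty$, centered on the boundary, then $f$ is bounded. Indeed, the harmonic measure of such a semicircle at a fixed point is $O(1/r_j)$.
\item[(F2)] \emph{P\'olya.} There is an absolute constant $c_*>0$ such that, for entire $f,h$ with $h(0)=0$ and all $r>0$, we have $M(r,f\circ h)\ge M\big(c_*M(r/2,h),f\big)$.
\item[(F3)] \emph{Wiman.} A nonconstant entire function $f$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|x|=r}|f(x)|=\infty$.
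\item[(F4)] \emph{Paley--Wiener.} Let $\nu$ be a nonzero complex measure on $(0,\infty)$. If its support is bounded, then
\begin{equation}\label{top}
\limsup_{r\to\infty}\frac{\log M(r,\Ls\nu)}{r}=\limsup_{j\to\infty}\Big|\int v^j\nu(dv)\Big|^{1/j}=\sup\supp\nu .
\end{equation}
In all cases, along real $s$,
\begin{equation}\label{bottom}
\liminf_{s\to\infty}\frac{-\log|\Ls\nu(s)|}{s}=\inf\supp\nu .
\end{equation}
For the nontrivial inequality in \eqref{bottom}, suppose that $e^{as}\Ls\nu(s)$ is bounded on $\R_+$. The Phragm\'en--Lindel\"of theorem in two quadrants makes it bounded on $\re s\ge0$, and then $\nu$ vanishes on $(0,a)$.
\item[(F5)] \emph{Local parametrization.} A \emph{branch} is an irreducible germ of an analytic curve at a point of $\C^2$. The image of a nonconstant holomorphic germ $q:(\C,s)\to\C^2$ is a branch. Each branch is the image of an injective holomorphic germ $p$, and every $q$ with that image equals $p\circ k$ for a holomorphic germ $k$. Two distinct branches at the same point have representatives that meet only at that point.
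\end{itemize}

\begin{Lemma}\label{lem.unif}
Let $\gamma,\wt\gamma:\C\to\C^2$ be holomorphic and nonconstant. Suppose that $\wt\gamma=\gamma\circ B$ near $0$, where $B$ is holomorphic near $0$, $B(0)=0$ and $B'(0)\neq0$. Then there are a holomorphic map $f:\C\to\C^2$ and entire functions $h,\wt h$ such that $\gamma=f\circ h$ and $\wt\gamma=f\circ\wt h$ on $\C$, and $\wt h=h\circ B$ near $0$.
\end{Lemma}

\begin{pf}
We use the classical construction of the Riemann surface of a curve \citep{Weyl}. Let $\mathcal X$ be the set of all branches, and let $\pi:\mathcal X\to\C^2$ send a branch to its base point. For a nonconstant holomorphic map $q$ from a plane domain to $\C^2$, let $q^\sharp(s)\in\mathcal X$ be the image of the germ of $q$ at $s$.

Take as local parametrizations of $\mathcal X$ the maps $p^\sharp$, where $p$ is injective and holomorphic on a disc. By (F5) they cover $\mathcal X$. Two injective germs with the same image differ by a biholomorphic change of variable, so the transition maps are holomorphic. The map $\pi$ is holomorphic because $\pi\circ p^\sharp=p$. Continuity of $\pi$ separates branches with different base points, and the last statement of (F5) separates distinct branches with the same base point. So each connected component of $\mathcal X$ is a Riemann surface.

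Locally $\gamma=p\circ k$, with $k$ nonconstant and hence open. Thus $\gamma^\sharp=p^\sharp\circ k$ is holomorphic, and so is $\wt\gamma^\sharp$. Near $0$ we have $\wt\gamma^\sharp=\gamma^\sharp\circ B$. Both maps therefore send $\C$ into the same component $X$.

The surface $X$ is not compact, since $\pi$ is nonconstant on it. Its universal cover is thus the disc or the plane. The nonconstant map $\gamma^\sharp$ lifts to this cover, so Liouville's theorem excludes the disc. Let $\sigma:\C\to X$ be the covering map, and let $h,\wt h:\C\to\C$ be lifts of $\gamma^\sharp,\wt\gamma^\sharp$ with $h(0)=\wt h(0)$. Uniqueness of lifts gives $\wt h=h\circ B$ near $0$. Take $f=\pi\circ\sigma$.
\end{pf}

\begin{Lemma}\label{lem.growth}
Let $\nu$ be a nonzero light-tailed measure, and suppose that $F=\Ls\nu$ equals $f\circ h$ with $f,h$ entire. Then $f$ has order zero if and only if $h$ is not affine. If $h$ is not affine and $\nu$ has bounded support, then $f$ is a polynomial.
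\end{Lemma}

\begin{pf}
The function $F$ is nonconstant, so $f$ and $h$ are too. Moreover $|F(s)|\le F(\re s)$, and $F$ decreases on $\R$. In particular $F$ is bounded on $\re s\ge0$. If it had order zero, (F1) would make it bounded on $\C$, and hence constant. So $f$ does not have order zero when $h$ is affine.

From now on, $h$ is not affine. After translating the argument of $f$, we may assume that $h(0)=0$.

\emph{Step 1: $h$ grows at most polynomially on a half-plane.} The connected set $h(\{\re s>0\})$ lies in one component $\Omega$ of $\{x:|f(x)|<F(0)+1\}$. By the maximum principle, $\Omega$ contains the interior of each Jordan curve in $\Omega$, so it is simply connected. By Liouville's theorem, $\Omega\ne\C$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=h(1)$. The Schwarz lemma gives
\[
|\psi^{-1}(h(s))|\le\rho(s):=\frac{|s-1|}{|s+1|},\qquad\text{and}\qquad 1-\rho(s)\ge\frac{1-\rho(s)^2}{2}=\frac{2\re s}{|s+1|^2}.
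\]
Koebe's growth theorem states that $|\psi(\zeta)-\psi(0)|\le|\psi'(0)|\,|\zeta|/(1-|\zeta|)^2$. Hence, for a constant $C_1$,
\begin{equation}\label{poly}
|h(s)|\le C_1|s+1|^4\qquad\text{for }\re s\ge1 .
\end{equation}

\emph{Step 2: $h$ grows at least exponentially.} Suppose that $\liminf_{r\to\infty}r^{-1}\log M(r,h)=0$. By \eqref{poly} and (F1), $h(s)/(s-2)^4$ is bounded on $\re s\le1$. Together with \eqref{poly}, this shows that $h$ is a polynomial. Its degree is at least two, so the average $\bar s$ of the roots of $h(s)=x$ does not depend on $x$. For each $x\in\C$, one of these roots has $\re s\ge\re\bar s$. It follows that $|f(x)|=|F(s)|\le F(\re\bar s)$. So $f$ is constant, a contradiction. Therefore there is $c>0$ such that
\begin{equation}\label{expo}
M(r,h)\ge e^{2cr}\qquad\text{for all large }r.
\end{equation}

\emph{Step 3: the growth of $f$.} Fix $A\ge1$. By \eqref{tail}, there is a constant $C_A$ with $\nu((j,\infty))\le C_A(j!)^{-A}$ for all integers $j\ge0$. Thus, for $r>0$,
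\[
M(r,F)=F(-r)\le C_Ae^r\sum_{j\ge0}\Big(\frac{e^{rj/A}}{j!}\Big)^A\le C_A\exp\big(r+Ae^{r/A}\big).
\]
By (F2) and \eqref{expo}, $M(c_*e^{cr},f)\le M(r,F)$ for large $r$. Setting $R=c_*e^{cr}$, we obtain $\log M(R,f)=O(R^{1/(cA)})$. Since $A$ is arbitrary, $f$ has order zero. If $\nu$ has bounded support, then $\log M(r,F)=O(r)$. Hence $\log M(R,f)=O(\log R)$, and $f$ is a polynomial.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.core}]
Write $F_i=\Ls\nu_i$ and $\wt F_i=\Ls\wt\nu_i$. We have $F_0(0)=\wt F_0(0)$, $F_0'(0)<0$ and $\wt F_0'(0)<0$. So $B=F_0^{-1}\circ\wt F_0$ is holomorphic near $0$, with $B(0)=0$ and $\kappa:=B'(0)>0$. The hypothesis for $i=0$ gives $B(\wt\Lambda(t))=\Lambda(t)$ for small $t$. The hypothesis for $i=1$ then gives $\wt F_1=F_1\circ B$ on a real interval, and hence on a complex neighborhood of $0$.

Lemma~\ref{lem.unif} provides entire functions $f_0,f_1,h,\wt h$ with $F_i=f_i\circ h$ and $\wt F_i=f_i\circ\wt h$, and with $\wt h=h\circ B$ near $0$. We now apply Lemma~\ref{lem.growth} three times. If $h$ were not affine, $f_0$ and $f_1$ would both have order zero, and $(\nu_0,\nu_1)$ would be degenerate. So $h$ is affine. It follows that $f_0$ does not have order zero. Since $\wt F_0=f_0\circ\wt h$, the function $\wt h$ is then affine as well.

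Consequently $B=h^{-1}\circ\wt h$ is affine, that is, $B(s)=\kappa s$. Thus $\wt F_i(s)=F_i(\kappa s)$ on $\C$, which means that $\wt\nu_i=\nu_i^{[\kappa]}$. Finally $F_0(\kappa\wt\Lambda(t))=F_0(\Lambda(t))$ for $t<c_0$, and $F_0$ is injective on $\R$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem.suff}]
Suppose that \eqref{degen} holds with $f_0,f_1$ of order zero. By Lemma~\ref{lem.growth}, $h$ is not affine. To each $(a_0,a_1)\in\C^2\setminus\{0\}$ we associate $f=a_0f_0+a_1f_1$ and $\nu=a_0\nu_0+a_1\nu_1$. Then $\Ls\nu=f\circ h$, and $f=0$ if and only if $\nu=0$.

\emph{Upper endpoint.} Assume that the support of $\nu_0+\nu_1$ has a finite upper endpoint $v_*$. By Lemma~\ref{lem.growth}, $f_0$ and $f_1$ are polynomials. Two polynomials in one variable are algebraically dependent, which contradicts (d).

Let $\tau=\limsup_{r\to\infty} r^{-1}\log M(r,h)$. If $f\neq0$, then $\log M(r,f\circ h)=(\deg f)\log M(r,h)+O(1)$. By \eqref{top}, $v_*=d\tau$ with $d=\max(\deg f_0,\deg f_1)$, and more generally $\sup\supp\nu=\tau\deg f$. Choose $(a_0,a_1)$ so that the coefficient of degree $d$ in $f$ vanishes. Then either $\nu=0$, or $\sup\supp\nu$ is a rational multiple of $v_*$ that is smaller than $v_*$. This contradicts (b). It also contradicts (a) at the upper endpoint, because $\nu$ vanishes near $v_*$. Here we use that real measures that are linearly dependent over $\C$ are linearly dependent over $\R$.

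\emph{Lower endpoint.} The set $h(\R_+)$ is connected, and $|f_0|\le\Ls\nu_0(0)$ on it. By (F3) it is bounded. As $s\to\infty$, $f_0(h(s))\to0$. The cluster set of $h(s)$ is therefore a nonempty connected subset of the zeros of $f_0$, so $h(s)$ converges to a point $x_0$. We also have $f_1(x_0)=0$, and $h(s)\ne x_0$ because $\Ls\nu_0(s)>0$. If $f\ne0$ vanishes at $x_0$ to order $k(f)$, then
\begin{equation}\label{order}
\log|\Ls\nu(s)|=k(f)\log|h(s)-x_0|+O(1)\qquad\text{as }s\to\infty .
\end{equation}
Let $\tau'=\liminf_{s\to\infty}\{-s^{-1}\log|h(s)-x_0|\}$. By \eqref{bottom} and \eqref{order}, $\inf\supp\nu=k(f)\tau'$. If the lower endpoint $v_*$ is positive, then $v_*=k\tau'$ with $k=\min\{k(f_0),k(f_1)\}$, so $\tau'>0$. Choose $(a_0,a_1)$ so that $f=0$ or $k(f)>k$. Then $\nu$ vanishes near $v_*$, which contradicts (a).

Under (c), $\Ls\nu_0(s)\sim c\,\Gamma(\alpha)s^{-\alpha}$ and $\Ls(\nu_1-\rho\nu_0)(s)\sim c'\Gamma(\beta)s^{-\beta}$. Then \eqref{order} gives $\beta/\alpha=k(f_1-\rho f_0)/k(f_0)$, which is rational. This contradicts (c).
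\end{pf}

\section{Appendix B: Proofs of the results of Section 4}

\begin{pf}[Proof of Theorem~\ref{th.cons}]
Weak convergence in $\Theta$ implies locally uniform convergence of $\Ls^\theta_{z,w}$ and of $(\ell_z^\theta)^{-1}$. The sums $\sum_wS(t,z|w)$ are bounded away from zero on $[0,\bar T]$. Hence $\Lambda_z(\cdot\,;\theta,Q)$ and $D(\theta,Q)$ are jointly continuous in $(\theta,Q)$ for $Q$ near $S$, when functions carry the uniform norm. Since $\Theta$ is compact,
\[
\sup_{\theta\in\Theta}\big|\,\|D(\theta,\wh S)\|-\|D(\theta,S)\|\,\big|\to0\qquad\text{in probability}.
\]
We have $\Lambda_z(\cdot\,;\theta_0,S)=\Lambda_z$ and $D(\theta_0,S)=0$.

Conversely, let $\|D(\theta,S)\|=0$. Each $\Lambda_z(\cdot\,;\theta,S)$ is a baseline. By continuity in $t$, the structure formed by these baselines and $\theta$ reproduces $S$ on $[0,\bar T]$. Theorem~\ref{th.iv} or Theorem~\ref{th.special}, with $\bar T$ in place of $c_0$, gives \eqref{ident}. Both frailties have mean one, so $\kappa=1$ and $\theta=\theta_0$.

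Thus $\theta_0$ is the only zero of a continuous criterion on a compact metrizable set, and $\wh\theta\to\theta_0$ in probability. The other statements follow by continuity.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.an}]
The restricted parameter set is closed in $\Theta$ and contains $\theta_0$, so the previous proof shows that $\wh\theta$ is consistent. The true $\mu$ has exactly $m$ atoms. Hence the estimated support points, in increasing order, and the estimated weights converge in probability. Near $\theta_0$ the restricted set is a smooth finite-dimensional manifold. It is defined by linear constraints on the weights and by the equation $\sum_j\pi_jv_j=1$, where $\pi_j=\sum_zp_{zwj}$. We identify $\theta$ with a local coordinate on it. Let $G$ be the derivative of $\theta\mapsto D(\theta,S)$ at $\theta_0$.

\emph{Step 1: $G$ is injective.} Let $(\dot v,\dot p)$ be a tangent vector in its kernel, and let dots denote derivatives in this direction. Then
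\begin{equation}\label{ker}
\dot\Ls_{z,w}(\Lambda_z(t))+\Ls'_{z,w}(\Lambda_z(t))\,\dot\Lambda_z(t)=0\quad\text{on }[0,\bar T],\qquad\dot\Lambda_z(0)=0,
\end{equation}
where $\dot\Ls_{z,w}(s)=\sum_j(\dot p_{zwj}-p_{zwj}\dot v_js)e^{-v_js}$.

Take any $z$ under (R), or $z=0$ under (S), and drop it from the notation for the weights. All $p_{wj}$ are positive. There are $w,w'$ for which the ratios $p_{w'j}/p_{wj}$ are not all equal, because proportional pairs are degenerate. Define the affine functions
\[
q_{wj}(s)=\frac{\dot p_{wj}}{p_{wj}v_j}-\frac{\dot v_j}{v_j}\,s .
\]
By \eqref{ker}, $\dot\Ls_{z,w}\Ls'_{z,w'}=\dot\Ls_{z,w'}\Ls'_{z,w}$ on an interval, and hence everywhere. This reads
\[
\sum_{i,j}p_{wi}\,p_{w'j}\,v_iv_j\,\{q_{wi}(s)-q_{w'j}(s)\}\,e^{-(v_i+v_j)s}=0 .
\]
By (N), the sums $v_i+v_j$ with $i\le j$ are distinct. Exponentials with distinct exponents are linearly independent over the polynomials. The terms with $i=j$ therefore give $q_{wj}=q_{w'j}=:q_j$, and the others give
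\[
(p_{wi}\,p_{w'j}-p_{wj}\,p_{w'i})(q_i-q_j)=0 .
\]
So $q_i=q_j$ whenever the ratios at $i$ and $j$ differ. The ratios take at least two values, so all $q_j$ equal a single function $q(s)=a-\beta s$. In particular $\dot v_j=\beta v_j$ for all $j$.

Now $\dot\Ls_{z,w}=-q\Ls'_{z,w}$. Equation \eqref{ker} gives $\dot\Lambda_z=q\circ\Lambda_z$, and $t=0$ gives $a=0$. Using \eqref{ker} for an arbitrary $w''$, we get $\dot\Ls_{z,w''}(s)=\beta s\Ls'_{z,w''}(s)$. This says that $\dot p_{zw''j}=0$ for all $j$.

Under (R) this holds for every $z$. Under (S) it holds for $z=0$, and the constraints $p_{kkj}=p_{00j}-p_{0kj}$ extend it to the other treatments. Hence $\dot p=0$. Differentiating $\sum_j\pi_jv_j=1$ now gives $\beta=0$, so $\dot v=0$.

\emph{Step 2: linearization.} The value of $D(\theta,Q)$ at $t$ is a smooth function of the finite-dimensional vector formed by $\theta$ and the values of $Q$ at $t$ and at $0$. Hence there is a bounded linear operator $G_1$ such that, uniformly on $[0,\bar T]$ and for $(\theta,Q)$ near $(\theta_0,S)$,
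\begin{align*}
D(\theta,Q)&=G(\theta-\theta_0)+G_1(Q-S)+O\big(|\theta-\theta_0|^2+\|Q-S\|_\infty^2\big),\\
\partial_\theta D(\theta,Q)&=G+O\big(|\theta-\theta_0|+\|Q-S\|_\infty\big).
\end{align*}
We have $\|D(\wh\theta,\wh S)\|\le\|D(\theta_0,\wh S)\|=O_P(n^{-1/2})$. With consistency and Step 1, the first expansion gives $\wh\theta-\theta_0=O_P(n^{-1/2})$. The first-order condition for $\wh\theta$ then yields
\[
\sqrt n(\wh\theta-\theta_0)=-(G^*G)^{-1}G^*G_1\sqrt n(\wh S-S)+o_P(1),
\]
where $G^*$ is the adjoint of $G$ for the norm $\|\cdot\|$. Finally, $\wh\Lambda_z(t)$ and $\wh S_z^*(t)$ are smooth functions of $\wh\theta$ and of the values of $\wh S$ at $t$ and at $0$. Up to a uniform remainder $o_P(n^{-1/2})$, all estimation errors are thus continuous linear functions of $\wh S-S$. The result follows from the weak convergence of $\sqrt n(\wh S-S)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.lower}]
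Let $v_*$ be the upper endpoint of $\supp\mu$. Choose $\rho>1$ with $\rho v_*<b$. Then choose $\epsilon>0$ with $v_*+\epsilon<\rho v_*$ and $\inf\supp\mu-\epsilon>1/b$.

For $\eta>0$, let $V'$ have, given $(V,Z,W)$, the gamma distribution with shape $V/\eta$ and scale $\eta$. Its conditional Laplace transform is $e^{-VB(s)}$ with $B(s)=\eta^{-1}\log(1+\eta s)$. As in Theorem~\ref{th.sharp}, the frailty $V'$ and the baselines
\[
\wt\Lambda_z=(e^{\eta\Lambda_z}-1)/\eta
\]
reproduce the distribution of $(T,Z,W)$ exactly. Chernoff's inequality gives $\PP(|V'-V|>\epsilon)\le2e^{-c_1/\eta}$, for a constant $c_1>0$ that depends only on $\epsilon$ and $b$. Take $\eta=c_1/(2\log n)$.

Define $V''=\rho V$ on an independent event of probability $n^{-2}$. Off that event, set $V''=V'$ if $|V'-V|\le\epsilon$, and $V''=V$ otherwise. Then $V''$ is independent of $W$, lies in a fixed compact subset of $(1/b,b)$, and satisfies $\EE V''\to1$. The structure with frailty $V''$ and baselines $\wt\Lambda_z$, rescaled to mean one, therefore has its array in $\Theta$ for large $n$.

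Since $\PP(V''\ne V')\le3n^{-2}$, the two samples can be coupled so that they coincide with probability at least $1-3/n$. With $x_i=\Lambda_z(t_i)$,
\[
\chi_n=\frac{e^{\eta x_2}-1}{e^{\eta x_1}-1}=\chi\Big\{1+\frac{\eta(x_2-x_1)}{2}+O(\eta^2)\Big\},
\]
which gives $\chi_n-\chi\ge c/\log n$ for large $n$.

Before rescaling, the upper endpoint of the support of $V''$ is $\rho v_*$. Near that point the new measures equal $n^{-2}\mu_{z,w}^{[\rho]}$. They therefore inherit condition (a) of Lemma~\ref{lem.suff} at the upper endpoint and, by \eqref{top}, Assumption (I).
\end{pf}

\end{document}
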